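# AN EFFICIENT APPROXIMATION SCHEME FOR ROBUST LOT-SIZING WITH SET-UP COSTS AND BOUNDED BACKLOG-TO-HOLDING RATIO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agra, Santos, Nace and Poss gave an approximation scheme for robust problems whose costs depend on partial sums of budgeted uncertain parameters. Their scheme needs a convex feasible set, which excludes set-up costs. We study min-max lot-sizing with set-up costs, capacities and any number of retailers that share one budget of uncertainty. If the backlog and holding costs of each period are within a factor ρ of each other, we compute a (1+ε)-approximate plan in time Ψ(ρ/ε) times a fixed polynomial, for a doubly exponential function Ψ. A FPTAS is impossible unless P = NP: the problem is strongly NP-hard with one retailer, no capacities, unit holding and backlog costs, and budget one. The main tool summarizes any part of a plan, as seen by the adversary, by a constant number of values. It applies, with an additive error, to any layered dynamic program with convex stage costs. For unbounded ρ, we give a (3+ε)-approximation for the uncapacitated problem with non-increasing unit production costs.

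**Key words.** Robust optimization, Budgeted uncertainty, Lot-sizing, Dynamic programming, EPTAS.

## 1. Introduction

Lot-sizing balances the fixed cost of an order against the costs of stock and backlog. In the robust version, the orders are chosen first, and an adversary then picks the demands that maximize the total cost. The deterministic uncapacitated problem is polynomial [17], and the capacitated one has a FPTAS [13]. The robust problem with fixed costs is handled by conservative reformulations, or by decomposition algorithms with a mixed-integer master problem. Neither approach is known to give a near-optimal plan in polynomial time.

We consider the inventory distribution model of [1, Section 5.1], with general production costs. The periods of all retailers are numbered $1,\dots,n$, with $n\ge2$, so that the periods of each retailer form an interval, called its *horizon*. We write $j\preceq i$ if $j\le i$ and both belong to the same horizon. The demand in period $j$ is $\bar\xi_j+\hat\xi_j\eta_j$, where $\hat\xi\ge0$, $\hat\xi\ne0$, and $\eta$ belongs to the budgeted set of [4],
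$$H=\{\eta:\ \|\eta\|_\infty\le1,\ \|\eta\|_1\le\Gamma\},\qquad \Gamma>0 .$$
For a production plan $x$, let
$$X_i=\sum_{j\preceq i}x_j,\qquad D_i=\sum_{j\preceq i}\bar\xi_j,\qquad \phi_i(\eta)=\sum_{j\preceq i}\hat\xi_j\eta_j .$$
Given backlog costs $s_i>0$, holding costs $p_i>0$ and capacities $C_i$, the problem is
$$(\mathbf{RLS})\qquad \min_{0\le x\le C}\ \sum_{i=1}^n c_i(x_i)+\max_{\eta\in H}\sum_{i=1}^n\max\{s_i(D_i+\phi_i(\eta)-X_i),\ p_i(X_i-D_i-\phi_i(\eta))\}.$$
All data are rational. Each $c_i$ is non-decreasing with $c_i(0)=0$, and we assume that $q_i(v)=\max\{x\in[0,C_i]:c_i(x)\le v\}$ can be computed in polynomial time. Infinite values of $C_i$ and $q_i(v)$ are allowed. The standard example is a set-up cost plus a linear cost. We denote the optimal value by opt, and we set
$$\rho=\max_i\max\{s_i/p_i,\ p_i/s_i\}.$$

**THEOREM 1.1.** *For every $\epsilon\in(0,1]$, a feasible plan for* (**RLS**) *with worst-case cost at most $(1+\epsilon)\,\mathrm{opt}$ can be computed in time $\Psi(\rho/\epsilon)$ times a polynomial in the input size. The polynomial depends on neither $\rho$ nor $\epsilon$, and $\Psi(t)=2^{2^{\mathrm{poly}(t)}}$.*

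For bounded $\rho$, this is an efficient polynomial time approximation scheme (EPTAS). The parameter $\rho$ only compares the two costs of a single period, and it is at most 4 in the experiments of [1]. Costs, deviations and capacities may vary arbitrarily across periods and retailers, and $\Gamma$ is part of the input. In view of the size of $\Psi$, the theorem is a complexity result rather than a practical method.

### 1.1. Contributions and literature review

Bertsimas and Thiele [5] let the adversary choose a different scenario for each period, which overestimates the cost. Bienstock and Özbay [6] treat the true min-max objective by decomposition. Tighter conservative reformulations appear in [2, 10, 16], and decomposition with set-ups in [3]. The cycle-based policy of [8] allows fixed costs, but in general it solves exponentially many linear programs.

The closest work is that of Agra, Santos, Nace and Poss [1]. They solve the adversarial problem in pseudo-polynomial time. They derive a FPTAS when the feasible set is convex and a polynomial bound on cost ratios holds, an assumption that is not comparable with ours. Guillaume, Kasperski and Zieliński [11] give exact algorithms and approximation schemes for a different uncertainty set, also without set-ups. We know of no earlier approximation scheme for the min-max problem with set-up costs under budgeted uncertainty.

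Besides Theorem 1.1, we prove three results.

- (**RLS**) is strongly NP-hard for $\rho=1$ and $\Gamma=1$ (Proposition A.1). Hence the EPTAS cannot be improved to a FPTAS unless P = NP. Hardness was known for explicit lists of scenarios, see the discussion in [11].
- Every layered dynamic program with non-negative convex stage costs has a similar robust scheme, with an additional additive error (Theorem 4.1). For linear costs, dynamic programs were made robust in [15].
- For arbitrary $\rho$, the uncapacitated problem with set-up costs and non-increasing unit costs has a $(3+\epsilon)$-approximation (Theorem 5.2).

We do not decide whether an approximation scheme exists for unbounded $\rho$. Nor do we address the conjecture of [1] on the exact complexity of the adversarial problem.

The difficulty is that a dynamic program for the planner must remember how a partial plan responds to every scenario. We show that a constant number of values is enough, although the scenarios are linked by both the partial sums and the budget. The proof uses the shifting technique [14], dualization of the budget [4], and rounding along a balanced tree [9]. The separate treatment of large and small uses of the budget is related to the PTAS of Chen, Wu and Zhang [7] for knapsack interdiction, whose exponent depends on $\epsilon$.

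### 1.2. Structure of the paper

Section 2 introduces the framework. Section 3 constructs the summaries, and Section 4 turns them into approximation schemes. Section 5 treats unbounded $\rho$. The appendix contains the hardness proof.

## 2. The framework

### 2.1. Stage costs

Fix numbers $\ell_1,\dots,\ell_n>0$. A sequence $f=(f_1,\dots,f_n)$ is *admissible* if each $f_i:\mathbb R\to\mathbb R_+$ is convex and $\ell_i$-Lipschitz. We write
$$f(\eta)=\sum_i f_i(\phi_i(\eta)),\qquad F(f)=\max_{\eta\in H}f(\eta),$$
so that $F(f)$ is the value of the adversarial problem. Define
$$\Lambda_j=\sum_{i\succeq j}\ell_i,\qquad u_j=\hat\xi_j\Lambda_j,\qquad \|\eta\|_u=\sum_ju_j|\eta_j|,\qquad U=\max_{\eta\in H}\|\eta\|_u .$$
The number $U>0$ is found by sorting. Every admissible $f$ satisfies
$$|f(\eta)-f(\eta')|\le\|\eta-\eta'\|_u .\tag{2.1}$$

### 2.2. Illustration: robust lot-sizing

For (**RLS**) we take $\ell_i=\max\{s_i,p_i\}$. Each plan then defines an admissible $f$ whose value $F(f)$ is the worst-case cost of the plan.

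**LEMMA 2.1.** *For* (**RLS**), *$U\le\rho\cdot\mathrm{opt}$.*

*Proof.* Let $\eta\ge0$ attain $U$, so that $U=\sum_i\ell_i\phi_i(\eta)$. We have $|z+\phi|+|z-\phi|\ge2\phi$ for all $z$. Hence the average cost of any plan under $\eta$ and $-\eta$ is at least $\sum_i\min\{s_i,p_i\}\phi_i(\eta)\ge U/\rho$. □

## 3. A summary of the adversarial problem

Throughout, $k\ge10$ is an integer and $\delta=1/k$.

### 3.1. Blocks and options

We first replace the adversarial problem by multiple-choice knapsack problems with boundedly many options per group. The construction does not depend on $f$, and it does not change when all $\ell_i$ are multiplied by the same factor.

The *level* of period $j$ is $\lfloor\log_{1+\delta}(\Lambda_{j_0}/\Lambda_j)\rfloor$, where $j_0$ is the first period of its horizon. The periods of one horizon with the same level form a *slot*. The *epoch* of $j$ is $e(j)=\lfloor\mathrm{level}(j)/k^2\rfloor$. Since $(1+\delta)^{k^2}\ge k$,
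$$j\preceq i\ \text{ and }\ e(i)\ge e(j)+2\quad\Longrightarrow\quad\Lambda_i\le\delta\Lambda_j.\tag{3.1}$$

Period $j$ is *light* if $u_j\le\delta U/\Gamma$, *heavy* if $u_j>U/(\delta\Gamma)$, and *ordinary* otherwise. There are fewer than $\delta\Gamma$ heavy periods. Indeed, if there are $m\ge1$ of them, the vector equal to $\min\{1,\Gamma/m\}$ on these periods and zero elsewhere lies in $H$. Thus $U>\min\{m,\Gamma\}\,U/(\delta\Gamma)$, which gives $m<\delta\Gamma$.

In each slot, the heavy periods form one *class*. The deviations $\hat\xi_j$ of the ordinary periods of a slot are within a factor $(1+\delta)k^2$ of each other. We split these periods into $O(k\log k)$ classes, within each of which the deviations differ by a factor of at most $1+\delta$.

For a class $\mathcal C$, let $m_{\mathcal C}=\min\{1,\Gamma/|\mathcal C|\}$. A vector is *regular* if it vanishes on the light periods and, on each class $\mathcal C$, is constant and equal to one of $0,\pm\delta m_{\mathcal C},\pm2\delta m_{\mathcal C},\dots,\pm m_{\mathcal C}$.

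A *pattern* is a pair $(\sigma,r)\in\{1,\dots,k\}^2$. It determines the following objects.

- Period $j$ is *silent* if $e(j)\equiv\sigma\pmod k$.
- A *block* consists of the periods of one horizon with the same value of $\lceil(e(j)-\sigma)/k\rceil$. Thus, the horizons are cut after each silent epoch.
- The *weight* of a vector $o$ is $w(o)=\|o\|_1/\Gamma$.
- An *option* of block $b$ is a regular vector $o\in H$ that is supported on the non-silent periods of $b$ and has $w(o)\notin(\delta^{r+1},\delta^r]$. The zero vector is always an option.

A block has at most $k^3$ slots, and hence at most $2^{\mathrm{poly}(k)}$ options. For an option $o$ of $b$ and $J\subseteq b$, let $g_J(o)=\sum_{i\in J}f_i(\phi_i(o))$. A *selection* picks one option $o_b$ for each block. Its weight is $\sum_bw(o_b)$ and its *value* is $\sum_bg_b(o_b)$.

**LEMMA 3.1.** *Let $f$ be admissible.*

(a) *For every pattern, each selection of weight at most $1+5\delta$ has value at most $F(f)+7\delta U$.*

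(b) *For some pattern, some selection of weight at most 1 has value at least $F(f)-9\delta U$.*

*Proof.* Consider a selection and let $\eta=\sum_bo_b$. Its value differs from $f(\eta)$ only in that the effect of each $\eta_j$ on later blocks is ignored. If $j$ is not silent, then by (3.1) the $\ell_i$ in the later blocks of its horizon sum to at most $\delta\Lambda_j$. Therefore
$$\Big|f(\eta)-\sum_bg_b(o_b)\Big|\le\delta\|\eta\|_u.\tag{3.2}$$
If the weight is at most $1+5\delta$, then $\eta/(1+5\delta)\in H$. By (2.1) and (3.2), the value is at most $F(f)+5\delta U+\delta(1+5\delta)U$. This proves (a).

For (b), we modify a maximizer $\eta\in H$ in five steps and bound the loss in $f(\eta)$ at each step.

*Step 1.* Set the light components to zero. By (2.1), the loss is at most $\delta U$.

*Step 2.* On each class $\mathcal C$, replace $\eta$ by the constant $\sum_{\mathcal C}\hat\xi_j\eta_j/\sum_{\mathcal C}\hat\xi_j$. Let $a$ and $z$ be the first and last periods of $\mathcal C$. The replacement changes $\phi_i$ only for $a\le i<z$, and by at most $2\sum_{\mathcal C}\hat\xi_j|\eta_j|$. Moreover, $\sum_{a\le i<z}\ell_i=\Lambda_a-\Lambda_z\le\delta\Lambda_j$ for all $j\in\mathcal C$. Summing over the classes, the loss is at most $2\delta U$.

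The $\ell_1$-norm grows by a factor of at most $1+\delta$ on each ordinary class, and it is at most $\delta\Gamma$ on the heavy periods. Dividing by $1+2\delta$ therefore brings the vector back into $H$, at a further loss of at most $2\delta U$.

*Step 3.* The vectors of $H$ that vanish on light periods and are constant on classes form a polytope. By convexity, we can move to one of its vertices without loss. At a vertex, at most one class $\mathcal C$ has a value outside $\{0,\pm1\}$, since two such classes could exchange budget in both directions. Round this value towards zero to a multiple of $\delta m_{\mathcal C}$. The loss is at most $\delta m_{\mathcal C}\sum_{\mathcal C}u_j\le\delta U$, and $\eta$ is now regular.

*Step 4.* The $k$ choices of $\sigma$ have disjoint sets of silent periods. For one of them, setting the silent components to zero loses at most $\delta U$.

*Step 5.* Let $o_b$ be the restriction of $\eta$ to block $b$. The $k$ intervals $(\delta^{r+1},\delta^r]$ are disjoint. For one of them, setting to zero all $o_b$ whose weight lies in that interval loses at most $\delta U$.

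We obtain a selection of weight at most 1. The losses sum to at most $8\delta U$, and (3.2) adds $\delta U$. □

### 3.2. Removing the budget

Dualizing the budget may leave a large gap, while counting it exactly needs too many states. We count the large options and dualize the small ones.

Fix a pattern, and let $\alpha=\delta^r$ and $\beta=\delta^{r+1}$. Each option is either *large* ($w>\alpha$) or *small* ($w\le\beta$). For a large option, set $\kappa(o)=\lfloor w(o)/\beta\rfloor$ and $w'(o)=0$. For a small option, set $\kappa(o)=0$ and $w'(o)=w(o)$. For a set $\mathcal B$ of blocks, $\theta\ge0$ and $\gamma\in\{0,\dots,1/\beta\}$, define
$$A_{\mathcal B}(\theta,\gamma)=\max\Big\{\sum_{b\in\mathcal B}\big(g_b(o_b)-\theta w'(o_b)\big):\ \sum_{b\in\mathcal B}\kappa(o_b)\le\gamma\Big\}.\tag{3.3}$$
For disjoint sets of blocks we have
$$A_{\mathcal B\cup\mathcal B'}(\theta,\gamma)=\max_{0\le\gamma'\le\gamma}\{A_{\mathcal B}(\theta,\gamma')+A_{\mathcal B'}(\theta,\gamma-\gamma')\}.\tag{3.4}$$
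We omit the subscript when $\mathcal B$ contains all blocks. Given a scale $B>0$, let $\Theta=\{0,\delta B,2\delta B,\dots,kB\}$ and $R_\gamma=1+\delta-\beta\gamma$. Our estimate of $F(f)$ is
$$E(f)=\max_{\sigma,r,\gamma}\ \min_{\theta\in\Theta}\ \{A(\theta,\gamma)+\theta R_\gamma\}.\tag{3.5}$$

**LEMMA 3.2.** *Every admissible $f$ satisfies $E(f)\ge F(f)-9\delta U$. If $F(f)+U\le B$, then $E(f)\le F(f)+9\delta B$.*

*Proof.* Take the selection of Lemma 3.1(b) and $\gamma=\sum_b\kappa(o_b)$. Then $\sum_bw'(o_b)\le1-\beta\gamma\le R_\gamma$. Hence $A(\theta,\gamma)+\theta R_\gamma$ is at least the value of this selection for every $\theta\ge0$, which proves the first claim.

For the second claim, fix a pattern and $\gamma$, and let $v=\min_{\theta\ge0}\{A(\theta,\gamma)+\theta R_\gamma\}$. By linear programming duality, $v$ is the largest expected value of a random selection that always satisfies $\sum\kappa\le\gamma$ and satisfies $\sum w'\le R_\gamma$ in expectation. This program has two constraints, so some optimal distribution is supported on two selections $o$ and $o'$. We combine them into a single selection.

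A large option has $\kappa\ge k$. Each of $o$ and $o'$ therefore has at most $\gamma/k\le1/\alpha$ large options, whose total weight is at most $\beta\gamma+\beta/\alpha=\beta\gamma+\delta$. Let $\mathcal J$ be the set of blocks in which $o$ or $o'$ is large, so that $|\mathcal J|\le2/\alpha$. On $\mathcal J$, use whichever of $o$ and $o'$ has the larger total value there. This takes weight at most $\beta\gamma+\delta+2\beta/\alpha=\beta\gamma+3\delta$.

Outside $\mathcal J$, all options of $o$ and $o'$ are small. Consider the linear program that picks a convex combination of $o_b$ and $o'_b$ in each of these blocks, and maximizes the value subject to weight at most $R_\gamma$. The optimal distribution gives a feasible solution. An optimal vertex has at most one fractional block. Taking the more valuable option in that block adds at most $\beta\le\delta$ to the weight.

The combined selection has value at least $v$ and weight at most $\beta\gamma+3\delta+R_\gamma+\delta=1+5\delta$. Lemma 3.1(a) gives $v\le F(f)+7\delta U\le B$. Since $A\ge0$ and $R_\gamma\ge\delta$, the minimizing $\theta$ is at most $kB$. Rounding it up to an element of $\Theta$ does not increase $A$, and it adds at most $2\delta B$ to $\theta R_\gamma$. □

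### 3.3. Summaries

The *summary* $S_I(f)$ of an interval $I$ of periods contains, for every pattern:

- the numbers $g_{b\cap I}(o)$ for all options $o$ of the blocks $b$ that meet $I$ without being contained in it (there are at most two such blocks);
- the numbers $A_{\mathcal B}(\theta,\gamma)$ for all $\theta\in\Theta$ and all $\gamma$, where $\mathcal B$ is the set of blocks contained in $I$, if this set is not empty.

A summary has at most $W=2^{\mathrm{poly}(k)}$ entries.

The summaries of two adjacent intervals determine that of their union. First add the two vectors of the block that meets both intervals, if there is one. If this block is now complete, convert its vector into a table by (3.3). Then combine the tables by (3.4). We call this operation *merging*. It is non-decreasing in every entry.

Let $h=\lceil\log_2n\rceil$. An *interval tree* is a tree with at most $2h+1$ levels in which the root is $\{1,\dots,n\}$, the leaves are single periods, and each inner node is split into two or three consecutive intervals.

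Set $\lambda=1+\delta/(2h+1)$ and $f_i^+=f_i+\delta B/n$. We define *rounded summaries* $\hat S_I(f)$ from the leaves up. At a leaf, take $S_I(f^+)$. At an inner node, merge the rounded summaries of the children. In both cases, round every entry up to the grid $\{\lambda^m\delta B/n:m=0,1,\dots\}$.

If an entry at any node exceeds $nB$, we say that the summary *overflows* and set $\hat E(f)=\infty$. Otherwise, $\hat E(f)$ is formula (3.5) evaluated on the rounded summary of the root.

**PROPOSITION 3.3.** *Fix $B$ and an interval tree. At each node, the rounded summaries without overflow take at most $2^{2^{\mathrm{poly}(k)}}n$ values. Every admissible $f$ satisfies*
$$F(f)\le\hat E(f)+9\delta U,$$
*and if $F(f)+U\le B/2$, then*
$$\hat E(f)\le F(f)+12\delta B.$$

*Proof.* Each of the at most $W$ entries takes $O(k\log^2(nk))$ values. The count follows from the inequality $(\ln n)^a\le a!\,n$.

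All entries of $S_I(f^+)$ are at least $\delta B/n$; for the tables, use the zero options. Rounding up a number of at least this size multiplies it by at most $\lambda$. Furthermore, $\lambda S_I(f)\le S_I(\lambda f)$, because $\lambda(g-\theta w')\le\lambda g-\theta w'$. Since merging is monotone, induction gives
$$S_I(f^+)\le\hat S_I(f)\le S_I(\lambda^tf^+)$$
at every node whose subtree has $t$ levels. The left inequality and Lemma 3.2 yield $\hat E(f)\ge E(f^+)\ge F(f)-9\delta U$.

Suppose that $F(f)+U\le B/2$, and let $\tilde f=(1+2\delta)f^+$. As $\lambda^{2h+1}\le1+2\delta$, we have $\hat S_I(f)\le S_I(\tilde f)$ at every node. The sequence $\tilde f$ is admissible for $(1+2\delta)\ell$, which has the same blocks and options, with $\tilde U=(1+2\delta)U$. Moreover,
$$F(\tilde f)+\tilde U\le(1+2\delta)(1/2+\delta)B\le B.$$
Options belong to $H$, so each $g_J(o)$ computed for $\tilde f$ is at most $F(\tilde f)\le B$. All entries are thus at most $nB$, and there is no overflow. Lemma 3.2 now gives
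$$\hat E(f)\le E(\tilde f)\le(1+2\delta)(F(f)+\delta B)+9\delta B\le F(f)+12\delta B.\qquad□$$

The rounded summary of a node depends only on those of its children. Hence two partial solutions with the same rounded summary can be exchanged without changing $\hat E$.

## 4. Approximation schemes

### 4.1. Problems given by a dynamic program

Consider a directed graph with layers $0,\dots,n$, a source in layer 0 and a sink in layer $n$. Each arc joins some layer $i-1$ to layer $i$. It carries a non-negative, convex, piecewise linear, $\ell_i$-Lipschitz function, which includes the deterministic cost of the decision. A source-sink path $P$ defines an admissible sequence, whose worst-case cost we denote by $F(P)$. Let $F^*=\min_PF(P)$.

**THEOREM 4.1.** *For every $\epsilon\in(0,1]$, a path with $F(P)\le(1+\epsilon)F^*+\epsilon U$ can be found in time $2^{2^{\mathrm{poly}(1/\epsilon)}}$ times a fixed polynomial in the input size.*

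*Proof.* Let $F_0$ be the length of a shortest path for $\eta=0$. By (2.1), $F_0\le F^*\le F_0+U$. Set $B=2F_0+4U$, so that $F^*+U\le B/2$, and take a balanced binary interval tree.

Going up the tree, concatenate the subpaths kept at the children in all possible ways. Keep one subpath for each pair of end nodes and each rounded summary without overflow. By induction, every subpath without overflow has a kept counterpart with the same ends and the same rounded summary. Return the kept source-sink path that minimizes $\hat E$. By Proposition 3.3,
$$F(P)\le F^*+12\delta B+9\delta U\le(1+24\delta)F^*+57\delta U.$$
It suffices to take $k=\lceil57/\epsilon\rceil$. □

### 4.2. Lot-sizing with capacities and set-ups

Theorem 4.1 does not apply directly to (**RLS**). A period with a large $\ell_i$ requires a very precise cumulative production, and this precision must be carried through periods where only a coarse grid is affordable. We therefore keep one quantity exact and adapt the tree to the costs.

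Fix $B$, and let
$$\tau_i=\frac{\delta B}{3^h\,n\,\ell_i}.$$
A *label* of period $i$ is a pair $(y_i,v_i)$ such that
$$y_i\in D_i+\tau_i\mathbb Z,\qquad |y_i-D_i|\le\rho B/\ell_i,\qquad v_i\in\{0,\delta B/n,2\delta B/n,\dots,B\}.$$
Here $y_i$ approximates $X_i$, and $v_i$ bounds the production cost. The label defines the function
$$f_i(\phi)=v_i+\max\{s_i(D_i+\phi-y_i),\ p_i(y_i-D_i-\phi)\}.$$

Consider one horizon. Number its periods from 1, and add a point 0 with $y_0=\tau_0=0$. A *segment* $[a,z]$ stands for the periods $a+1,\dots,z$. A *piece* on this segment consists of their labels together with $y_a$. For $\omega\ge1$, an *$\omega$-realization* of a piece is a vector $(X_a,\dots,X_z)$ such that
$$|X_i-y_i|\le\omega\tau_i\quad(a\le i\le z),\qquad 0\le X_i-X_{i-1}\le q_i(v_i)\quad(a<i\le z).$$
The *$\omega$-output* of the piece is the largest value of $X_z-X_a$ over its $\omega$-realizations. It is computed by linear programming. The *$\omega$-key* of the piece is
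$$\Big(y_a,\ y_z,\ \max_{a\le i\le z}(y_i-\omega\tau_i),\ \min_{a\le i\le z}(y_i+\omega\tau_i)\Big).$$
A segment is *good* if $\min_{a\le i\le z}\tau_i$ is attained at $a$ or at $z$.

**LEMMA 4.2.** *Let $Q$ and $Q'$ be pieces on a good segment that have $\omega$-realizations and the same $\omega$-key. Suppose that the $\omega$-output of $Q'$ is at least that of $Q$. Then, for every $\omega$-realization $X$ of $Q$, there is a $3\omega$-realization of $Q'$ that agrees with $X$ at $a$ and $z$.*

*Proof.* Let $X'$ attain the output of $Q'$, whose labels we denote by $y'$. Suppose that the minimum of $\tau$ is attained at $a$, and set
$$X''_i=\min\{X'_i-X'_a+X_a,\ X_z\}.$$
Then $X''_a=X_a$. Also $X''_z=X_z$, because $X'_z-X'_a\ge X_z-X_a$. The increments of $X''$ lie between zero and those of $X'$.

Since $|X_a-X'_a|\le2\omega\tau_a\le2\omega\tau_i$, the first term of the minimum is within $3\omega\tau_i$ of $y'_i$. Since $X$ is non-decreasing, $X_z$ is at least the third entry of the common key, and so $X_z\ge y'_i-\omega\tau_i$. Thus $X''$ is a $3\omega$-realization of $Q'$.

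If the minimum is attained at $z$, use $X''_i=\max\{X'_i-X'_z+X_z,\ X_a\}$ and the fourth entry of the key. □

*Proof of Theorem 1.1.* Take $k=\lceil258\rho/\epsilon\rceil$.

*The tree.* A whole horizon is good because $\tau_0=0$. Cut a good segment of length at least 2 at its midpoint. The half that contains a minimizing endpoint is good. Cut the other half at a minimizer of $\tau$, which gives at most two good segments. Repeating this yields a tree of good segments of depth at most $h$. Joining the horizons by a balanced binary tree gives an interval tree.

*The algorithm.* Within each horizon, use the tolerance $\omega_d=3^{h-d}$ at depth $d$, and proceed from the leaves up.

1. The candidates at a leaf are all its pieces. The candidates at an inner node are the concatenations of pieces kept at its children that agree on $y$ at the junctions.
2. Discard the candidates that overflow or have no $\omega_d$-realization.
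3. For each $\omega_d$-key and each rounded summary, keep one candidate of largest $\omega_d$-output.

Above the horizons, keep one combination for each rounded summary without overflow. At the root, choose the labeling $f$ that minimizes $\hat E$, and return the plan given by $\omega_0$-realizations of its horizons.

The numbers of labels and keys are polynomial in $n$ and $k$, and each node has at most three children. The running time thus follows from Proposition 3.3. The plan is feasible, and it satisfies $c_i(x_i)\le v_i$ and $\sum_i\ell_i|X_i-y_i|\le\delta B$. Its worst-case cost is therefore at most
$$F(f)+\delta B\le\hat E(f)+9\delta U+\delta B.\tag{4.1}$$

*The scale.* The number $\mathrm{opt}+U$ lies between $U$ and $2U$ plus the nominal cost of producing nothing. Trying polynomially many values $B=2^mU$, we meet one with
$$4(\mathrm{opt}+U)\le B\le8(\mathrm{opt}+U).$$
Over all trials, we return the plan with the smallest right-hand side in (4.1). It remains to bound that quantity for this value of $B$.

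*Quality.* Take an optimal plan. Its nominal cost is at most $B$, so $|X_i-D_i|\le\rho B/\ell_i$. Round each $X_i$ towards $D_i$ and each $c_i(x_i)$ upwards. This gives a labeling $f^*$ that has a 1-realization and satisfies $F(f^*)\le\mathrm{opt}+2\delta B$. In particular, $F(f^*)+U\le B/2$, and so $\hat E(f^*)\le\mathrm{opt}+14\delta B$.

We transform this labeling for $d=h,h-1,\dots,0$. Before step $d$, each horizon has an $\omega_d$-realization, and the pieces at depth $d+1$ are kept ones. Each piece at depth $d$ is then a candidate that is not discarded. Replace it by the kept piece with the same key and rounded summary.

Segments at the same depth overlap only at endpoints. By Lemma 4.2, each horizon now has a realization with tolerance $3\omega_d=\omega_{d-1}$. The rounded summaries at depth at most $d$ are unchanged, so the induction continues.

After step 0, every horizon carries a kept piece with its original rounded summary. The algorithm thus finds a labeling with $\hat E(f)\le\hat E(f^*)$. By (4.1) and Lemma 2.1, the returned plan costs at most
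$$\mathrm{opt}+15\delta B+9\delta U\le\mathrm{opt}+129\delta(\mathrm{opt}+U)\le(1+258\rho\delta)\,\mathrm{opt}\le(1+\epsilon)\,\mathrm{opt}.\qquad□$$

## 5. Extension to unbounded ratios

When $\rho$ is unbounded, $U$ may be much larger than opt. We then use a relaxation, which requires a FPTAS for the adversarial problem without the ratio assumption of [1]. The pruning below follows the approximation sets of Halman et al. [12].

**LEMMA 5.1.** *Let the $f_i$ be explicitly given non-negative convex piecewise linear functions. A vector $\eta\in H$ with $f(\eta)\ge(1-\epsilon)F(f)$ can be found in time polynomial in the input size and $1/\epsilon$.*

*Proof.* The vertices of $H$ have entries in $T=\{0,\pm1,\pm(\Gamma-\lfloor\Gamma\rfloor)\}$. For $\eta\in T^n$, all $\phi_i(\eta)$ lie on an arithmetic grid whose step and range have polynomial encoding length.

For $i=n,\dots,1$ and each of the $O(n^2)$ possible $\ell_1$-norms not exceeding $\Gamma$, we keep a list of tails $(\eta_i,\dots,\eta_n)$ with entries in $T$. It is obtained by extending the lists for $i+1$ and then pruning.

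The cost of a tail is a non-negative convex function of the deviation $\phi$ accumulated before $i$ in the horizon of $i$. Let $G$ be the maximum of these functions over a list, and let $\phi^0$ minimize $G$ on the grid. Let $\phi^1$ be the next grid point. For $m\ge1$, let $\phi^{m+1}$ be the first later grid point where $G$ exceeds $(1+\epsilon/n)G(\phi^m)$. These points are polynomially many and are found by binary search. Keep a maximizing tail at each of them, and proceed symmetrically to the left of $\phi^0$.

For $m\ge1$, the tail kept at $\phi^m$ costs no more at $\phi^0$ than at $\phi^m$. By convexity, it costs at least $G(\phi^m)$ to the right of $\phi^m$. Pruning thus loses a factor of at most $1+\epsilon/n$ at each grid point. The result follows from $(1+\epsilon/n)^{-n}\ge1-\epsilon$. □

**THEOREM 5.2.** *Suppose that there are no capacities and that $c_i(x)=K_i+e_ix$ for $x>0$, where $K_i,e_i\ge0$ and $e_i$ is non-increasing along each horizon. Then, for arbitrary $\rho$,* (**RLS**) *has a $(3+\epsilon)$-approximation that runs in time polynomial in the input size and $1/\epsilon$.*

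*Proof.* By summation by parts, $\sum_ie_ix_i=\sum_ie'_iX_i$ with $e'_i\ge0$. Let $\Phi_i=\max_{\eta\in H}\phi_i(\eta)$ and $M=\lceil n/\epsilon\rceil$. By Lemma 2.1, we can list polynomially many numbers $B$, one of which lies in $[\mathrm{opt},2\,\mathrm{opt}]$. Let $Y$ contain 0 and the non-negative numbers
$$D_i+\Phi_i-\frac{tB}{Ms_i},\qquad t=0,\dots,M,$$
for all $i$ and all listed $B$.

An optimal plan has $X_i\ge D_i+\Phi_i-\mathrm{opt}/s_i$. Round each $X_i$ down to $Y$. This creates no set-up and increases only the backlog costs, by at most $2\epsilon\,\mathrm{opt}$ in total.

Plans with values in $Y$ are paths in a layered graph, and unit flows in this graph describe random plans. Minimizing the largest expected cost over $\eta\in H$ is a linear program in the flow. Lemma 5.1 separates its constraints approximately. As in [1, Lemma 3.5], the ellipsoid method then gives a random plan $X$ whose expected cost is at most $(1+O(\epsilon))\,\mathrm{opt}$ for every $\eta$.

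Let $a_i$ and $b_i$ be the least values $y$ with $\Pr(X_i\le y)\ge1/3$ and $\Pr(X_i\le y)\ge2/3$, respectively. Both are zero at the point 0 of a horizon and non-decreasing along it. A convex function $\psi\ge0$ is at least $\psi(z)$ on one whole side of any point $z$. Hence
$$\psi(z)\le3\,\mathbb E\,\psi(X_i)\quad\text{for all }z\in[a_i,b_i].\tag{5.1}$$

If $i\preceq j$ and $b_i<a_j$, then the random plan has a set-up in $(i,j]$ with probability at least $1/3$. Three times the set-up probabilities thus cover all such intervals fractionally. Interval matrices are totally unimodular, so we can find a set of periods that meets all these intervals and costs at most three times the expected set-up cost.

Set $X'_i=a_j$, where $j\succeq i$ is largest such that $(i,j]$ contains no chosen period. Then $a_i\le X'_i\le b_i$, and $X'$ increases only at chosen periods. For each $\eta$, apply (5.1) to the inventory cost of period $i$ plus $e'_iX_i$. It follows that $X'$ costs at most three times the expected cost of $X$ under $\eta$. Rescaling $\epsilon$ completes the proof. □

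## Appendix. NP-hardness result

**PROPOSITION A.1.** (**RLS**) *is strongly NP-hard and has no FPTAS unless P = NP. This holds with one retailer, no capacities, $\Gamma=1$, $s_i=p_i=1$, non-negative demands in all scenarios, and production costs that consist only of set-up costs.*

*Proof.* We reduce from Exact Cover by 3-Sets, with elements $1,\dots,m$, where $m=3\mu$, and $N$ triples. Below, $j$ ranges over $1,\dots,m+1$, and $[\cdot]$ denotes an indicator.

*Clusters.* Let $R=m+2$ and $L=4R(R+1)$. Take $r\in\{0,\dots,R\}^{m+1}$, extended by zeros. Let the multiset $Z(r)$ contain $2R+r_{t-1}-2r_t+r_{t+1}$ copies of the pair $t,-t$, for each $t=0,\dots,R$. It is symmetric and has $L$ elements. Since $|t+j|+|t-j|=2\max\{t,j\}$, summation by parts gives
$$\sum_{z\in Z(r)}|z\pm j|=\psi(j)+2r_j,\qquad\text{where }\ \psi(j)=4R\sum_{t=0}^R\max\{t,j\}.\tag{A.1}$$
A *cluster* of type $r$ and center $c$ consists of $L$ consecutive periods whose values $D_i$ are the elements of $c+Z(r)$ in non-decreasing order.

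*Parameters.* Let $t_j=(\mu+\frac12)\psi(j)+2[j\le m]$ and $\Omega=R^2(2+\max_jt_j)$. Divide with remainder:
$$\Omega-t_j=j\,n_j+r^0_j,\qquad 0\le r^0_j<j.$$
The choice of $\Omega$ ensures that $n_1>\dots>n_{m+1}>0$. Set
$$\nu=\frac{12+2\sum_j\psi(j)}{m+1},\qquad a=\lceil\Omega+2(N+1)\nu+2R\rceil,\qquad A=2aL,$$
$$K=A-\nu,\qquad V=(N+1)K+NA+2\Omega-\mu\nu.$$

*The instance.* The horizon starts with a prefix of $2n_1$ periods with zero set-up cost. For each $j$, the $2n_j$-th period from the end of the prefix has nominal demand $j$ and deviation $j$. The other prefix periods have neither demand nor deviation.

The prefix is followed by $N+1$ groups of periods, with set-up cost $K$ and no deviations. Group 0 is one cluster of type $r^0$. The group of a triple consists of two clusters whose type is the indicator vector of the triple and whose centers are $2a$ apart. The first period of each group has nominal demand $\lceil V\rceil+1$, which fixes the centers.

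All numbers are polynomially bounded multiples of $1/(m+1)$. By convexity, only the scenarios with a single deviation $\pm j$ matter.

*Canonical plans.* For a family $\mathcal S$ of triples, the canonical plan produces the nominal demand in the prefix. In group 0 and in the groups of $\mathcal S$, it raises $X$ to the center of each cluster at the start of that cluster. In each other group, it makes one set-up, at the start, and raises $X$ to the midpoint of the two centers. The inventory cost of such a group is $A$ in every scenario.

Let $d_j$ be the number of triples of $\mathcal S$ that contain $j$. Under scenario $\pm j$, the prefix costs $2jn_j$. By (A.1), the total cost is
$$V+(|\mathcal S|-\mu)(2\psi(j)-\nu)+4(d_j-[j\le m]).\tag{A.2}$$
By the choice of $\nu$, these $m+1$ numbers have average $V$. Their maximum is therefore at most $V$ only if they all equal $V$.

We have $\psi(m+1)-\psi(j)>6$ for $j\le m$, so $2\psi(m+1)>\nu$. Equality for $j=m+1$ thus forces $|\mathcal S|=\mu$, and then $d_j=1$ for all $j\le m$. Hence the canonical plan costs $V$ if $\mathcal S$ is an exact cover, and at least $V+1/(m+1)$ otherwise.

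*Other plans.* Consider any plan with worst-case cost below $V+1$. It has a set-up at the start of each group, since otherwise two consecutive periods already have nominal cost at least $V+1$. In the nominal scenario, group 0 then costs at least $A-\nu$, and every other group costs at least $2A-2\nu$.

Suppose that the set-up periods in some group are not those of a canonical plan. There are three cases.

- Group 0 has at least two set-ups. It then costs at least $2A-2\nu$.
- Another group has at least three set-ups. It then costs at least $3A-3\nu$.
- Another group has two set-ups, neither at the start of its second cluster. It then costs at least $2A-2\nu+2a-2R$.

In each case, the total cost is at least
$$(2N+1)A-3(N+1)\nu+2a-2R\ge(2N+1)A+2\Omega+1\ge V+1,$$
a contradiction. After the prefix, the plan thus has the set-up periods of some canonical plan.

In each run of periods served by one of these set-ups, the values $D_i$ are symmetric about the canonical level of $X$. The average cost of the run under $+j$ and $-j$ is convex in $X$ and symmetric about that level, so it is minimized there. In the prefix, this average is at least $2jn_j$. The worst-case cost of the plan is therefore at least (A.2) for every $j$.

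We conclude that $\mathrm{opt}=V$ if an exact cover exists, and $\mathrm{opt}\ge V+1/(m+1)$ otherwise. Multiplying demands, deviations and set-up costs by $m+1$ makes all data polynomially bounded integers, and both claims follow. □
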